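# UNIVERSALITY AND COMPLEXITY OF FLEXIBILITY ANALYSIS IN HEAT EXCHANGER NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which feasible regions a heat exchanger network can have, and how hard its feasibility test is. The model has constant heat capacities, adjustable loads, a minimum temperature approach and no limits on area. Without stream splits, and with $p$ flowrates uncertain in $[1,2]$, the feasible regions are exactly the closed semialgebraic subsets of $[1,2]^p$. The feasibility test for these networks is complete for the universal theory of the reals. It is coNP-complete when the only uncertain parameter is the flowrate of one stream with two exchangers. With adjustable splits it is complete for the universal–existential theory of the reals. For networks without splits, exact algorithms are given that run in polynomial time for any fixed number of control variables.

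**Scope**—Heat exchanger networks are the standard application of flexibility analysis. In a network without splits, uncertainty in the inlet temperatures can be tested at the vertices of the parameter range. Uncertain flowrates can produce infeasible points between feasible vertices. Grossmann and Floudas [1] showed how such points can be located by examining sets of active constraints, and proved their strategy rigorous under quasi-concavity conditions.

This leaves a basic question. A network is described only by heat balances and temperature differences. Does this special form restrict the feasible region enough to admit a simple rigorous test, or can a network behave as badly as an arbitrary polynomial model?

**Conclusions and Significance**—In the model above, the form of the equations places no restriction on the region beyond its being closed and semialgebraic. Active approach constraints can copy and add heat loads, and a stream can multiply a load by its flowrate. Hence no vertex, convexity or quasi-concavity property holds for all networks with uncertain flowrates.

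The number $n_z$ of control variables does limit the difficulty. Without splits, the test can be decided in time $L^{O(n_z+1)}$, where $L$ is the input length, for any number of uncertain flowrates and temperatures. If only temperatures are uncertain, time $2^{O(n_z)}L^{O(1)}$ suffices. Under the exponential time hypothesis, the linear dependence of both exponents on $n_z$ is optimal.

## INTRODUCTION

Let $\theta$ be the vector of uncertain parameters of a process, ranging over a box $\Theta$. Let $R\subseteq\Theta$ be the *feasible region*, that is, the set of values for which some adjustment of the controls satisfies all constraints. Two questions are usually asked [1, 2]:

(1) the *feasibility test*, whether $R=\Theta$;

(2) the *flexibility index*, the largest factor $\delta^*$ by which the box can be scaled about a nominal point while remaining feasible.

For heat exchanger networks, methods for these questions have been sought through special properties of $R$. The purpose of this paper is to find out how far such an approach can go.

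The model and earlier work are reviewed first. Subnetworks are then constructed that impose arbitrary linear constraints on heat loads, followed by subnetworks that form products. These are used to characterize the feasible regions and to classify the feasibility test. The dependence on the number of controls is treated last. The three theorems are proved in the appendices.

## NETWORK FLEXIBILITY REVIEW

Each hot or cold stream $s$ has a heat capacity flowrate $F_s>0$, an inlet temperature $T_s$, a fixed outlet temperature $T_s^{out}$, and an ordered list of units. A unit is either a countercurrent exchanger between a hot and a cold stream, or a cooler or heater at the end of a stream. The loads $Q_e$ are adjustable, subject to

$$Q_e\ge0,\qquad \sum_{e\text{ on }s}Q_e=D_s:=F_s\,|T_s-T_s^{out}|. \tag{1}$$

The quantity $D_s$ is the *duty* of the stream.

Consider an exchanger of load $Q$ between a hot stream $h$ and a cold stream $c$. Let $H$ and $C$ be the total loads upstream of it on $h$ and on $c$. The approach constraints at its hot and cold ends are

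$$\frac{H}{F_h}+\frac{C+Q}{F_c}\le T_h-T_c, \tag{2a}$$

$$\frac{H+Q}{F_h}+\frac{C}{F_c}\le T_h-T_c. \tag{2b}$$

If $F_c\le F_h$, then (2a) implies (2b). If $F_h\le F_c$, then (2b) implies (2a).

As in the network examples of [1], $\Delta T_{min}=0$. A positive value is accommodated by shifting all hot temperatures. Uncertain flowrates and inlet temperatures vary in independent intervals, and no inlet temperature crosses its outlet value. Without splits, the number of control variables $n_z$ is the dimension of the null space of the balances in (1).

Where *splits* are allowed, a stream may divide into parallel branches whose positive flowrates are also adjustable. Constraints (2) then use the branch flowrates, and (1) applies to the remixed stream.

The vertex property for uncertain temperatures is due to Saboo and Morari [3]. Flowrate variations and splits were examined in [4, 5]. Example 3 of [1] has one uncertain flowrate and a disconnected feasible region. That paper also reports, on the basis of [5], that networks with uncertain flowrates and temperatures meet its quasi-concavity conditions. General global optimization methods were developed later [6], and [7] gives a recent account of applications.

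Furman and Sahinidis [8] proved that network *synthesis* is NP-hard. Here the structure is given. For linear programs with an arbitrary matrix depending on one parameter, Boveroux *et al.* [9] derived NP-completeness results from a theorem of Matsui [10]. Their result does not address the restricted form (1)–(2).

Three earlier ideas are used below. Itai [11] showed that network flows with equality constraints between arcs can simulate linear programs. The model for a universality theorem is Mnëv's result on point configurations [12, 13]. The expansion of a parabola in iterated tent maps is taken from Yarotsky [14].

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP, and the complements of its problems form $\forall\mathbb R$. The class $\forall\exists\mathbb R$ is defined similarly with two blocks of quantifiers [15]. The exponential time hypothesis (ETH) implies that 3-SAT with $n$ variables and $M$ clauses cannot be solved in time $2^{o(n+M)}$ [16]. In all complexity statements the data are rational, with total length $L$.

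## ACTIVE CONSTRAINTS AS LINEAR ELEMENTS

The networks will be assembled from *working streams* and *buses*. An exchanger between two working streams is a *gate*. Every other unit on a working stream is a *port*, and is connected to exactly one bus. The load of a port is written as $2+\varphi$ on a cold working stream and as $2-\varphi$ on a hot one. The number $\varphi$ is the *value* of the port.

A bus serves at most three ports, say $k_c$ on cold and $k_h$ on hot working streams. It has a constant $b$ with $|b|\le1$, and consists of two new streams of flowrate 1, joined by one exchanger:

- a hot stream of duty $4+2k_c+b$, matched with the $k_c$ ports;
- a cold stream of duty $4+2k_h$, matched with the $k_h$ ports.

The hot stream lies above, and the cold stream below, all inlet and outlet temperatures of working streams. The approach constraints of the bus therefore hold whenever the working streams stay between their terminal temperatures. Subtracting the two balances gives

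$$\sum_{\text{ports of the bus}}\varphi=b. \tag{3}$$

The joining exchanger has load 4 plus the sum of the values of the $k_h$ ports. Thus any values in $[-1,1]$ that satisfy (3) are feasible for the bus, with all loads at least 1.

A *sink* is a one-port bus with $b=2$ and a cooler at the end of its hot stream. The cooler takes the load $2-\varphi$, so a sink accepts every $\varphi\in[-1,1]$.

Buses only conserve heat. To copy a load, an approach constraint is needed. A *comparator* consists of two working streams whose inlet temperatures differ by 21:

- a hot stream of flowrate 2 and duty 24, passing in order through a port of value $\gamma$, a gate, and a port of value $\alpha$;
- a cold stream of flowrate 1 and duty 22, passing through the gate and then a port of value $\beta$.

**Property 1**—Feasible operation of a comparator implies

$$\alpha+\beta+\gamma=0,\qquad \alpha\le\beta. \tag{4}$$

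Conversely, all values in $[-1,1]$ satisfying (4) are feasible for it.

*Proof:* The balances give the gate load $Q=20+\alpha+\gamma=20-\beta$. Constraint (2a) reads $(2-\gamma)/2+Q\le21$, which reduces to $\alpha\le\beta$. It implies (2b). ∎

Now arrange $2k$ comparators in a *ring*, using two-port buses to impose

$$\beta_{2i-1}+\beta_{2i}=0,\qquad \alpha_{2i}+\alpha_{2i+1}=0,$$

with indices modulo $2k$. Then

$$\alpha_1\le\beta_1=-\beta_2\le-\alpha_2=\alpha_3\le\cdots\le-\alpha_{2k}=\alpha_1. \tag{5}$$

Every inequality in (5) is therefore active. It follows that $\gamma_i=(-1)^iv$ for a single number $v$, and every $v\in[-1,1]$ can be attained. A ring thus stores a variable and offers $k$ copies of it with each sign.

**Property 2**—Let some working streams be given. Let $\mathcal L$ be a system of rational linear equations and inequalities in their port values and further variables. Assume that $\mathcal L$ includes explicit bounds on all variables, with the ports confined to $[-1,1]$.

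Then comparators, buses and sinks can be added, in polynomial time, so that the added part accepts exactly those port values that extend to a solution of $\mathcal L$. All its loads are then at least 1. A constraint with a bounded number of terms and coefficients of bounded length requires a bounded number of units.

*Proof:* Rescale the further variables to $[-1,1]$. Give each variable a ring with more copies than will be used, and connect the unused copies to sinks. A two-port bus identifies each given port with its variable.

Two kinds of elementary constraint are available:

(i) A signed sum of at most three variables equals $b$. This is imposed by one bus.

(ii) $v\ge0$. This is imposed by a comparator in which buses set $\alpha=0$ and $\beta=v$, while $\gamma$ goes to a sink.

Use (i) to create a variable $v_0=1$. After clearing denominators, any inequality has the form $\sum_ja_jv_j\ge0$ with integers $a_j$. Take the least $K$ with $2^K\ge\sum_j|a_j|$. The equations $v'+v'-v=0$ produce the variables $2^{-i}v_j$ for $i\le K$.

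By binary expansion of the $|a_j|$, the number $2^{-K}\sum_j a_jv_j$ is a signed sum of these variables. Form its partial sums by (i), and apply (ii) to the last one. At a solution of $\mathcal L$, all the new variables lie in $[-1,1]$, so all modules are feasible. Bounds are treated as inequalities, and an equation as two inequalities. ∎

## PRODUCTS WITH FLOWRATES

**Property 3**—Let $\theta\in[1,2]$ be the flowrate of a hot working stream that is still to be laid out. The system $\mathcal L$ of Property 2 may then contain $\theta$ as a variable, together with any number $t$ of inequalities

$$\theta w_i\le x_i,\qquad i=1,\dots,t, \tag{6}$$

where $w_i,x_i\in[-1,1]$ are variables of $\mathcal L$. Applying (6) to both $(w,x)$ and $(-w,-x)$ gives the product $x=\theta w$.

*Proof:* Put $\Gamma_i=50i-20$ and $x_{t+1}=0$. The stream has temperature drop $\Gamma_{t+1}$. It passes through $t+1$ blocks of 28 ports, with gate $i$ between blocks $i$ and $i+1$.

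The cold stream of gate $i$ has flowrate 1 and duty 24, and its inlet is $\Gamma_i+22$ below the hot inlet. It passes through a port, the gate and another port. Require in $\mathcal L$ that these two ports have the values $w_i$ and $-w_i$. The gate load is then 20.

Introduce a variable $\hat\theta\in[1,2]$. Require that the ports within each block have equal loads, and that the cumulative load at the end of block $i$ be

$$H_i=\Gamma_i\hat\theta-x_i. \tag{7}$$

These are linear conditions on the ports. Block 1 carries $30\hat\theta-x_1\in[29,61]$. Each later block carries $50\hat\theta-20-x_i+x_{i-1}\in[28,82]$. All port values therefore lie in $[-1,1]$.

The balance of the hot stream is $\Gamma_{t+1}\hat\theta=\Gamma_{t+1}\theta$, so $\hat\theta=\theta$. At gate $i$, constraint (2a) is

$$H_i/\theta+(2+w_i)+20\le\Gamma_i+22. \tag{8}$$

By (7) this is exactly (6). It implies (2b), since $\theta\ge1$. ∎

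Property 3 can be applied to several streams at once. Three special cases will also be needed.

*An uncertain temperature.* Take a hot stream of flowrate 1 with a single port and inlet temperature $T^{out}+\theta$, where $\theta\in[1,2]$. Its port has value $2-\theta$, so $\theta$ is available to $\mathcal L$.

*An adjustable split.* Split a hot stream of flowrate 3 into branches with flowrates $F'$ and $F''$. Lay out the first branch as in Property 3, for a variable $\hat\theta$, and include one gate with $w_i=x_i=0$. Lay out the second branch for the variable $3-\hat\theta$, with the same number of gates, all having $w_i=x_i=0$.

At these gates, (8) gives $\hat\theta\le F'$ and $3-\hat\theta\le F''$. Hence $F'=\hat\theta$. Both branches end at the outlet temperature, and the overall balance holds identically.

The product $x=\hat\theta w$ is thus available for *any* variable $\hat\theta\in[1,2]$ of $\mathcal L$. For $y,y'\in[-1,1]$, the choice $\hat\theta=(3+y)/2$ and $w=y'/2$ gives $yy'=4x-3y'$.

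*A stream with two exchangers.* Take a hot stream of flowrate $\theta\in[1,2]$ and temperature drop 4. It passes through a gate and then a port, which is held at value 0 by a one-port bus. The gate load is $4\theta-2$.

The cold stream has flowrate 2 and duty 12, and its inlet is $7/2$ below the hot inlet. It passes through a port of value $v$, the gate, and three more ports. Require each of these three to have the value $(6-4\hat\theta-v)/3$, which lies in $[-1,1]$. The cold balance gives $\hat\theta=\theta$. Constraint (2b), which here implies (2a), becomes

$$v\le 4/\theta-3. \tag{9}$$

So $\mathcal L$ may contain $\theta$ and one variable $v\in[-1,1]$ subject to (9).

In all these modules the balances and nonnegativity of the loads already force every gate load to be positive, because no bus stream has duty above 11. The constructions therefore remain valid if idle exchangers are excused from (2).

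## SHAPE OF THE FEASIBLE REGION

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 1:** Let $S\subseteq[1,2]^p$, and allow the fixed data of a network to be real numbers.

(a) $S$ is the feasible region of a network without splits, whose only uncertain parameters are $p$ flowrates, if and only if $S$ is closed and semialgebraic.

(b) Every such $S$ is also the feasible region of a network with splits, whose only uncertain parameters are $p$ inlet temperatures, each measured from its outlet value.

(c) For every such $S$ and every $\rho>0$, there is a network of the kind in (a) whose feasible region contains $S$ and lies within distance $\rho$ of $S$, and which keeps this property under all sufficiently small changes of its fixed data.

The proof is in Appendix A. Part (c) shows that the approximate shapes do not depend on exact coincidences among the data.

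### Example 1

Let $S$ be a closed disc in the interior of $[1,2]^2$. The infeasible set is not a finite union of convex sets. Indeed, for any $k$ there are $k$ points just outside the disc such that the segment between any two of them meets it.

The strategy of [1] represents the feasibility function, which is positive exactly outside $R$, as a maximum of finitely many functions $\psi^k$, one for each active set. If these were all quasi-concave, the infeasible set would be the finite union of the convex sets $\{\psi^k>0\}$. The sufficient conditions of [1] are therefore a real restriction on a network with uncertain flowrates, and must be checked for the network at hand.

## COMPLEXITY OF THE FEASIBILITY TEST

**Theorem 2:** The feasibility test has the following complexity.

(a) Without splits and with only temperatures uncertain, it is coNP-complete. It remains in coNP if, in addition, a fixed number of flowrates are uncertain.

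(b) Without splits, it is coNP-complete when the only uncertain parameter is the flowrate of one stream with two exchangers. This holds even if every stream has at most five units, all other flowrates are 1 or 2, and all terminal temperatures come from a fixed finite set.

(c) Without splits and with arbitrarily many uncertain flowrates, it is $\forall\mathbb R$-complete. It is also $\forall\mathbb R$-hard to distinguish $\delta^*\ge1$ from $\delta^*=0$, and hence to approximate the flexibility index within any factor.

(d) With splits, it is $\forall\exists\mathbb R$-complete, even if only temperatures are uncertain.

The proof is in Appendix B.

The number two in part (b) cannot be lowered. Suppose that there are no splits, and that every stream with an uncertain flowrate either has a single unit or ends in a utility. In the first case the flowrate can be eliminated from (2), and enters (1) linearly. In the second case, increasing it preserves feasibility with the same exchanger loads. Inlet temperatures always enter linearly. Thus $R$ meets every axis-parallel line in an interval, and testing the vertices is exact.

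Part (c) locates a difficulty inside the active set subproblems. By Helly's theorem, infeasibility at a given $\theta$ is witnessed by at most $n_z+1$ constraints. Consider the problem of deciding whether a *given* set of this size is infeasible for some $\theta$. If this problem were in NP, one could guess the set and obtain $\mathrm{NP}=\exists\mathbb R$.

### Example 2

Let $\Lambda(t)=\min(2t,2-2t)$, and write $\Lambda^N$ for its $N$th iterate. Appendix B gives a network of size polynomial in $N$, with one uncertain flowrate $\theta$, that is infeasible exactly when

$$\tfrac14<\Lambda^N(2/\theta-1)<\tfrac34.$$

Its feasible region consists of $2^N+1$ disjoint intervals, although the uncertain stream has only two exchangers. Example 3 of [1] has two such intervals.

## DEPENDENCE ON THE NUMBER OF CONTROL VARIABLES

The networks above have many controls. The next theorem shows that this is necessary for hardness.

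**Theorem 3:** Consider networks without splits, with any number of uncertain parameters.

(a) If only temperatures are uncertain, the feasibility test can be decided in time $2^{O(n_z)}L^{O(1)}$. Under ETH it cannot be decided in time $2^{o(n_z)}L^{O(1)}$.

(b) If flowrates may also be uncertain, it can be decided in time $L^{O(n_z+1)}$. If the test fails, it fails at a point where all inlet temperatures, and all but at most $2(n_z+1)$ flowrates, are at their bounds. Under ETH it cannot be decided in time $L^{o(n_z)}$.

The proof is in Appendix C. The algorithm in (b) enumerates active sets as proposed in [1], but solves each subproblem exactly, with no assumption of monotonicity or quasi-concavity. The algorithm in (a) enumerates neither the vertices nor the individual active sets. Table 1 collects the results.

**Table 1. The feasibility test for networks described by (1)–(2)**

| Splits | Uncertain parameters | Complexity | Time in terms of $n_z$ |
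|---|---|---|---|
| No | Temperatures | coNP-complete | $2^{O(n_z)}L^{O(1)}$ † |
| No | One flowrate | coNP-complete | $L^{O(n_z+1)}$ |
| No | Flowrates, with or without temperatures | $\forall\mathbb R$-complete | $L^{O(n_z+1)}$ † |
| Yes | Temperatures, with or without flowrates | $\forall\exists\mathbb R$-complete | not studied |

† Under ETH, the exponent cannot be made sublinear in $n_z$.

## DISCUSSION

A rigorous test for all networks with uncertain flowrates would also decide arbitrary systems of polynomial inequalities. With splits, it would decide arbitrary polynomial feasibility tests, whatever process they come from. This supports the use of general global methods such as [6] when no structure is known.

Specialized methods must use features of the particular network. Two such features have been identified: utilities at the ends of the uncertain streams, and a small number of controls. For uncertain flowrates, the exponent that results from enumerating sets of $n_z+1$ constraints has the optimal order under ETH. For uncertain temperatures, that enumeration can be avoided.

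These are worst-case results. The constructed networks are large, and are not proposed as economic designs. In Theorem 2(b) and Example 2 the infeasible intervals are exponentially narrow, so those results concern exact tests and not tests with a fixed tolerance. Limits on exchanger area and temperature-dependent heat capacities lie outside the model.

## APPENDIX A

### Proof of Theorem 1

**(a)** The loads are bounded by the duties. The feasible pairs $(\theta,Q)$ therefore form a compact semialgebraic set, and so does its projection $R$.

Conversely, let $S$ be closed and semialgebraic. The finiteness theorem [18, Theorem 2.7.2] states that $S$ is a finite union of finite intersections of sets $\{P\ge0\}$, with $P$ a polynomial. By distributivity,

$$S=\bigcap_a\bigcup_b\{\theta\in[1,2]^p: P_{ab}(\theta)\ge0\}.$$

Thus $\theta\in S$ exactly when there are weights $w_{ab}\in[0,1]$ such that

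$$\sum_bw_{ab}=1,\qquad \sum_bw_{ab}P_{ab}(\theta)\ge0\qquad\text{for every }a. \tag{A1}$$

Suppose first that the coefficients are rational. For a weight $w$ and a monomial $\theta_{i_1}\cdots\theta_{i_r}$, define

$$y_0=w,\qquad y_l=\theta_{i_l}\,(y_{l-1}/2).$$

These variables lie in $[0,1]$, and $2^ry_r$ equals $w$ times the monomial. System (A1) thus consists of linear constraints and products with flowrates. Properties 2 and 3 realize it. For polynomials of bounded degree, the construction takes time polynomial in the length of (A1).

For real coefficients, scale the polynomials so that each coefficient can be written as $\theta'-3/2$ with $\theta'\in[1,2]$. Treat each $\theta'$ as one more flowrate, build the network, and then fix that flowrate at its required value.

**(b)** Supply each $\theta_i$ to the same system through an uncertain temperature, and form its products with an adjustable split.

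**(c)** Start from the network in (a). Feasibility is a closed condition jointly in $\theta$ and the fixed data. By compactness, the feasible region therefore stays within distance $\rho$ of $S$ for all data in some open neighbourhood $U$ of the original data.

Raise all hot temperatures by an $\varepsilon>0$ small enough to remain in $U$. Every $\theta\in S$ can now be operated with all loads at least 1 and all approaches at least $\varepsilon$.

Each connected component of the network contains a ring, and hence a sink with a cooler. It follows that the balance matrix has full row rank: in a vanishing combination of its rows, the coefficients are opposite across each exchanger and zero at a stream with a cooler. A small change of the data can therefore be absorbed by a uniformly small change of the loads, which preserves all the inequalities. ∎

## APPENDIX B

### Proof of Theorem 2

The following standard result is used here and in Appendix C. Given $s$ rational polynomials of degree at most $d$ in $k$ variables, their realizable sign patterns can be listed in time $(sd)^{O(k)}$ times a polynomial in the coefficient length [19]. In particular, any system of sign conditions on them can be decided in this time.

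**Membership.** With splits, the test is a $\forall\exists$ sentence by definition.

Without splits, clear denominators and write (1)–(2) as $A(\theta)Q\le b(\theta)$. By Farkas' lemma, the test fails exactly when some $\theta\in\Theta$ and $y$ satisfy

$$y\ge0,\qquad y^TA(\theta)=0,\qquad y^Tb(\theta)=-1. \tag{B1}$$

This proves membership in $\forall\mathbb R$.

Now let the number of uncertain flowrates be fixed. For given flowrates the feasible temperatures form a convex set, so the temperatures in (B1) may be taken at a vertex. Also, $y$ may be taken to be a basic solution.

As a certificate of failure, give this vertex, the support of $y$, and a nonsingular square subsystem that determines $y$. Cramer's rule expresses $y$ by determinants. These are polynomials in a fixed number of flowrates, and can be computed in polynomial time by interpolation. Whether some admissible flowrates make the subsystem nonsingular and satisfy (B1) is then decidable in polynomial time. This proves membership in coNP.

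**Hardness in (a).** Take a 3-SAT formula with $n$ variables and $M$ clauses. For $r\in[0,1]^n$, assign the number $1-r_j$ to the $j$th positive literal and $r_j$ to its negation. Let $c(r)$ be the sum, over the clauses, of the least number assigned to a literal of the clause. Then:

- $c$ is $M$-Lipschitz in the maximum norm;
- $c$ vanishes at every satisfying assignment;
- if the formula is unsatisfiable, then $c\ge1/2$ everywhere, as is seen by rounding $r$.

A lower bound on $c(r)$ is a linear condition, using for each clause a variable in $[0,1]$ that is bounded above by the numbers of its literals.

Supply $r_j=\theta_j-1$ through uncertain temperatures and impose $c(r)\ge1/2$. The test succeeds exactly when the formula is unsatisfiable.

If the sum is formed by a binary tree of averages, padded with zeros, the network has $O(n+M)$ units. This will be used in Appendix C.

**Hardness in (b).** Choose the least $\ell$ with $2^\ell>2M$. Put

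$$N=\ell n,\qquad \varepsilon=4^{-N}/M,\qquad t_0=2/\theta-1\in[0,1].$$

For a sequence $t=(t_0,\dots,t_N)$, write $c(t)$ for $c(t_0,t_\ell,\dots,t_{\ell(n-1)})$. Consider the system

$$0\le t_i\le\Lambda(t_{i-1}),\qquad i=1,\dots,N, \tag{B2}$$

$$\sum_{i=1}^N4^{-i}t_i+\varepsilon\Big(c(t)-\frac12\Big)+4^{-N-1}\ge t_0(1-t_0). \tag{B3}$$

*Step 1: realization.* Multiply the system by $\theta$. Take as new variables the products of $\theta$ with $t_1,\dots,t_N$ and with the clause variables. Since $\theta t_0=2-\theta$, everything becomes linear except the right side of (B3), which becomes $6-2\theta-4/\theta$.

Replace that side by $3-2\theta-v$, with $v$ subject to (9). The best choice is $v=4/\theta-3$, so the new system is equivalent to the old one. The stream with two exchangers and Property 2 realize it, using bus constants 0 and 1 apart from the sinks. The network has all the restrictions listed in (b).

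*Step 2: the best controls.* Let $\tau_i=\Lambda^i(t_0)$. We claim that $t=\tau$ maximizes the left side of (B3) subject to (B2).

For any solution of (B2), put $e_i=\Lambda(t_{i-1})-t_i\ge0$ and $E=\sum_i2^{-i}e_i$. Since $\Lambda$ is 2-Lipschitz, $|t_i-\tau_i|\le2^NE$. Hence

$$\varepsilon\,(c(t)-c(\tau))\le2^{-N}E. \tag{B4}$$

Define $V_i(s)=\sum_{l=i}^N4^{-l}\Lambda^{l-i}(s)$ on $[0,1]$, with $V_{N+1}=0$. Every slope of $V_i$ is at least

$$4^{-i}\Big(1-\sum_{j=1}^{N-i}2^{-j}\Big)=2^{-N-i}.$$

Since $V_i(s)=4^{-i}s+V_{i+1}(\Lambda(s))$, telescoping gives

$$\sum_i4^{-i}(\tau_i-t_i)=\sum_i\big[V_i(\Lambda(t_{i-1}))-V_i(t_i)\big]\ge2^{-N}E.$$

Together with (B4), this proves the claim.

*Step 3: the feasible region.* For $s\in[0,1]$,

$$4s(1-s)=\Lambda(s)+\Lambda(s)(1-\Lambda(s)).$$

Iteration gives $t_0(1-t_0)=\sum_{i=1}^N4^{-i}\tau_i+4^{-N}\tau_N(1-\tau_N)$. By Step 2, the network is feasible at $\theta$ exactly when

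$$c(\tau)+M\big(\tau_N-\tfrac12\big)^2\ge\tfrac12. \tag{B5}$$

If the formula is unsatisfiable, (B5) always holds.

Otherwise fix a satisfying assignment. Start with $\tau_N=1/2$, and for $j=n,\dots,1$ set

$$\tau_{\ell(j-1)}=\begin{cases}2^{-\ell}\tau_{\ell j}&\text{if variable } j\text{ is false},\\ 1-2^{-\ell}\tau_{\ell j}&\text{if it is true}.\end{cases}$$

In both cases $\Lambda^\ell(\tau_{\ell(j-1)})=\tau_{\ell j}$. For this orbit, $c(\tau)\le M2^{-\ell}<1/2$. Thus (B5) fails at $\theta=2/(1+\tau_0)$, which proves (b).

For Example 2, omit the term in $\varepsilon$ from (B3) and replace $4^{-N-1}$ by $3\cdot4^{-N-2}$. Feasibility then becomes $\tau_N(1-\tau_N)\le3/16$.

**Hardness in (c).** The following problem is $\exists\mathbb R$-complete [12, 13]. Given signs $\sigma_{ijk}=\pm1$ for $i<j<k\le n$, decide whether there are points $u_1,\dots,u_n$ in the plane with

$$\sigma_{ijk}\det(u_j-u_i,\;u_k-u_i)>0\quad\text{for all } i<j<k. \tag{B6}$$

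Let $\theta\in[1,2]^{2n}$ list the coordinates of the points. Let $S$ be the set on which at least one expression in (B6) is nonpositive. Appendix A gives, in polynomial time, a network with feasible region $S$. Take nominal flowrates $3/2$ and deviations $\pm1/2$. The nominal point belongs to $S$.

If (B6) has no solution, then $S$ is the whole box and $\delta^*\ge1$. If it has a solution, translation and scaling place one arbitrarily close to the nominal point, so $\delta^*=0$.

**Hardness in (d).** For integer polynomials $P$ of bounded degree, it is $\forall\exists\mathbb R$-complete to decide whether every $x\in[0,1]^n$ admits a $y\in[0,1]^n$ with $P(x,y)\le0$ [15].

Supply $x$ through uncertain temperatures, and let $y$ consist of variables of $\mathcal L$. Form the monomials of $P$ with adjustable splits. The condition $P\le0$ is then linear, and Property 2 completes the network. ∎

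## APPENDIX C

### Proof of Theorem 3

The balance matrix in (1) is constant. Gaussian elimination therefore writes the balances as

$$Q=Bz+GD,\qquad WD=0,\qquad z\in\mathbb R^{n_z}, \tag{C1}$$

with constant matrices $B$, $G$ and $W$.

**Algorithm for (a).** First check that $WD=0$ throughout the box.

Form a multigraph with one vertex for each stream, one *ground* vertex for all utilities, and one edge for each unit. The balances express flow conservation, so $n_z$ is the cycle rank of this graph.

Repeatedly delete stream vertices of degree at most one. The deleted vertices form trees. The load of every deleted edge is an affine function of the inlet temperatures in its tree.

In the remaining graph, mark the ground, all vertices of degree at least three, and one vertex in each component that is a cycle. Every remaining stream has degree at least two, and $\sum(\deg-2)\le2n_z$. The marked vertices therefore have total degree $O(n_z+1)$, and they divide the graph into $O(n_z+1)$ paths. Call a remaining edge *exceptional* if it meets a marked vertex.

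Partition the unmarked and deleted streams into blocks $g$, each with a quantity $x_g$:

(i) The interior streams of a path, together with the trees attached to them. Here $x_g$ is the load of the first edge of the path.

(ii) The trees attached to a marked stream within one of the segments into which its remaining edges divide it. Here $x_g$ is the temperature of that stream at the start of the segment.

(iii) All trees that are isolated or attached to the ground. Here $x_g=0$.

There are $O(n_z+1)$ blocks. Let $\theta_g$ denote the inlet temperatures in block $g$. Every nonexceptional unit belongs to one block, and by conservation its load and terminal temperatures are affine in $(x_g,\theta_g)$.

Constraints of these units that do not involve $x_g$ are checked directly over the box. The others can be normalized into two families for each block:

$$x_g\le b_j(\theta_g),\qquad -x_g\le b_{j'}(\theta_g),$$

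with affine right sides. Each $x_g$ is affine in $(z,\theta)$. Regard each constraint of an exceptional unit as a family by itself.

There are now $O(n_z+1)$ families, and the members of a family have the same constant gradient in $z$. At a given $\theta$, only the tightest member of each family matters. By Farkas' lemma, infeasibility is certified by an extreme ray of the cone of nonnegative dependencies among these gradients. There are at most $2^{O(n_z+1)}$ such rays, and they do not depend on $\theta$.

For a fixed ray, the violation has the form

$$a(\theta)+\sum_g\max_{j,j'}a_{gjj'}(\theta_g),$$

where all the functions $a$ are affine. The blocks are disjoint, so its maximum over the box separates by blocks. Within a block, one tries each pair $(j,j')$ and maximizes an affine function over a box. This takes polynomial time, and the test fails exactly when the maximum is positive for some ray.

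**Lower bound in (a).** The network for Theorem 2(a) has $n_z=O(n+M)$. An algorithm with time $2^{o(n_z)}L^{O(1)}$ would therefore contradict ETH.

**Algorithm for (b).** Substitute (C1), multiply (2) by $F_hF_c$, and write $WD=0$ as pairs of inequalities. Every constraint takes the form

$$a_j^Tz+b_j^TD+c_j\le0.$$

Here $a_j$ and $b_j$ depend only on the flowrates of at most two streams. The term $c_j$ depends only on the data of the same streams, and is affine in their temperatures. All degrees are bounded.

By Helly's theorem and Farkas' lemma, $\theta$ is infeasible exactly when there are a set $I$ of at most $n_z+1$ constraints and multipliers $\lambda\ge0$ such that

$$\sum_{j\in I}\lambda_ja_j=0,\qquad \sum_{j\in I}\lambda_j(b_j^TD+c_j)>0. \tag{C2}$$

At most $2(n_z+1)$ streams enter the coefficients of $I$. Any other stream $s$ enters (C2) only through the term $\kappa_sD_s$, where $\kappa_s=\sum_j\lambda_jb_{js}$.

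According to the sign of $\kappa_s$, the duty $D_s$ may be moved to its largest or smallest value without destroying (C2). Both values are attained with $F_s$ and $T_s$ at bounds. With all flowrates then held fixed, (C2) is affine in the remaining temperatures, and these can also be moved to bounds. This proves the statement about the location of an infeasible point.

For each $I$, the multipliers and the data of its streams make up at most $5(n_z+1)$ variables. List the realizable sign patterns of the polynomials $\kappa_s$. For each pattern, fix the other duties accordingly and decide (C2), together with $\lambda\ge0$ and the parameter bounds. By the result quoted in Appendix B, the total time is $L^{O(n_z+1)}$.

**Lower bound in (b).** In the $k$-SUM problem, one number must be selected from each of $k$ lists of $n$ integers so that the sum is zero. Under ETH it cannot be solved in time $n^{o(k)}$, even for numbers of $O(k\log n)$ bits [17].

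Pad and rescale so that $k\ge2$ is a power of two and the lists $A_1,\dots,A_k\subset[0,1]$ consist of multiples of $1/U$, for an integer $U$. The question is then whether some selection has average $1/2$.

For a list $a_1<\dots<a_n$, with $a_0=0$, build the following module. A hot stream of flowrate 1 and duty $2n+4$ passes through a port of value $-x$, then $n$ gates, then another port. Gate $j$ is the only unit of a cold stream with:

- temperature rise 1;
- uncertain flowrate $2+\vartheta_j$, where $0\le\vartheta_j\le a_j-a_{j-1}$;
- inlet $2+2j+a_j^2/2$ below the hot inlet.

The last port has value $x+d$, where $d=\sum_j\vartheta_j$. Thus $x$ and $d$ are available to $\mathcal L$. Constraints (2b), which imply (2a), say that

$$x\le\bar x:=\min_j\Big(\frac{a_j^2}{2}-\sum_{l\le j}\vartheta_l\Big).$$

At $x=\bar x$ both port values lie in $[-1,1]$.

For $t\in[0,1]$, exchanging the two minimizations gives

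$$\min_\vartheta\Big[\bar x+(1-t)d+\frac{t^2}2\Big]=\min_j\Big[\frac{a_j^2}2-ta_j+\frac{t^2}2\Big]=\frac12\min_j(t-a_j)^2. \tag{C3}$$

Use one module for each list, and $k$ further uncertain flowrates $\theta_i=1+t_i\in[1,2]$. Put $s=\frac1k\sum_it_i-\frac12$, and impose

$$\frac1k\sum_i\Big[x_i+(1-t_i)d_i+\frac{t_i^2}2\Big]+\frac{s^2}2\ \ge\ \frac1{4k^2U^2}. \tag{C4}$$

Since $s^2=\frac1k\sum_it_is-s/2$, this requires three products with each $\theta_i$. Factors are halved where necessary to meet the bounds in Property 3. Form the averages by binary trees, and supply the right side of (C4) through a one-port bus.

Apart from the gates of the list modules, whose loads are fixed by their cold streams, the network has $O(k)$ units. Hence $n_z=O(k)$.

By (C3), the test succeeds exactly when, for all $t\in[0,1]^k$,

$$\frac1k\sum_i\operatorname{dist}(t_i,A_i)^2+s^2\ge\frac1{2k^2U^2}. \tag{C5}$$

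A selection with average $1/2$ makes the left side zero, so the test fails. If there is no such selection, every selection has an average at least $1/(kU)$ away from $1/2$. In that case

$$\frac1k\sum_i\operatorname{dist}(t_i,A_i)+|s|\ge\frac1{kU},$$

and (C5) follows from the Cauchy–Schwarz inequality. A test running in time $L^{o(n_z)}$ would therefore solve $k$-SUM in time $n^{o(k)}$, contradicting ETH. ∎
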